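# A SHORT PROOF OF THE EXISTENCE OF FACET EQUILIBRIUM SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Macal and Hurter (1992) divide the feasible space of a two-period game with quadratic utilities and linear constraints into polyhedra called facets. Their main theorem states that each nonempty facet contains an equilibrium of the game restricted to it. This paper gives a short proof for any finite number of agents, under four conditions that the original proof also uses: period-one decisions are bounded, they determine the period-two variables, best responses are unique, and best responses remain in the facet. One inequality between affine functions replaces the sensitivity analysis of the original proof, and its Slater condition is dropped. The only substantial result cited is Brouwer's theorem; for two agents with scalar decisions, the intermediate value theorem suffices. Examples show that none of the boundedness and best-response conditions can be omitted.

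**Keywords:** Noncooperative games: subgame perfect equilibrium, existence of facet equilibria. Parametric programming: continuity of solutions.

---

In a two-period oligopoly, each firm chooses its first decision knowing that the second period will be in equilibrium. If that equilibrium is described by Karush-Kuhn-Tucker (KKT) conditions, each firm faces a mathematical program with complementarity constraints. When utilities are quadratic and constraints are linear, specifying which member of each complementary pair vanishes leaves a polyhedron, or facet. Macal and Hurter (1992), cited below as MH, search these facets for a subgame perfect equilibrium. The search rests on their Theorem 18, which provides an equilibrium on each nonempty facet under the assumptions reviewed in Section 1.3.

Best responses are assumed to be unique, but utilities need not be concave or even quasiconcave in an agent's own decision. For instance, $(x-1)^2$ has a unique maximizer on $[0,3]$. The existence theorem of Rosen (1965) and its quasiconcave extensions (Bueno et al., 2022) therefore do not apply. The theorem of Debreu (1952) takes a continuity property of the agents' problems as a hypothesis, and establishing such continuity is the main task here.

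MH project the facet onto the period-one variables. They obtain continuity of the optimal values from a theorem in Fiacco (1983) under a Slater condition, deduce continuity of the optimal solutions, and apply Brouwer's theorem to a damped response mapping. I know of no later proof of their theorem. The shortest route I know through standard results combines the continuity of parallel sections of a polyhedron (Walkup and Wets, 1969; see also Maćkowiak, 2006), the maximum theorem (Berge, 1963), and Brouwer's theorem.

The proof below needs neither of the first two results. It compares a best response directly with a translate of itself, and checks in one line that the translate is feasible. This device comes from convex geometry. The translation property is called local nonconicality, and Akemann et al. (2000) note that polytopes have it. Their Theorem 3 uses it to show that minimum-norm points of parallel sections vary continuously. Lemma 9 adapts that argument to a continuous objective with a unique maximizer. Letting the agents respond in turn, which removes the need for damping, goes back to Cournot (1838). The contribution here is the combination of these ideas into a short, complete proof with no constraint qualification.

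Section 1 gives the model and assumptions, and Section 2 contains the whole proof. Section 3 examines the assumptions through examples, and Section 4 concludes.

## 1 FACET EQUILIBRIUM FORMULATION

### 1.1 Notation

| Symbol | Meaning |
|---|---|
| $\alpha\ge2$ | number of agents |
| $x_{it}\in\mathbf R^r$ | decision of agent $i$ in period $t=1,2$ |
| $x_t$ | decisions of all agents in period $t$ |
| $G_{i1}(x_1)\ge0,\ G_{i2}(x_1,x_2)\ge0$ | finite systems of affine constraints of agent $i$ |
| $\theta=(\theta_1,\dots,\theta_\alpha)$ | multipliers of the period-two constraints |
| $z=(x_1,x_2,\theta)$ | vector of all variables |
| $U_i(z)=u_{i1}(x_1)+\beta_{i2}u_{i2}(x_1,x_2)$ | discounted utility, with each $u_{it}$ quadratic |
| $\pi_i(z)=(x_{k1})_{k\ne i}$ | period-one decisions of the rivals of agent $i$ |
| $\Lambda$ | set of $x_1\ge0$ that, with some $x_2\ge0$, satisfy all constraints $G_{it}\ge0$ |

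### 1.2 Facets and Facet Equilibria

**Definition 1:** The period-two KKT system consists of the conditions

$$0\le x_{i2}\ \perp\ -\frac{\partial u_{i2}}{\partial x_{i2}}-\theta_i\frac{\partial G_{i2}}{\partial x_{i2}}\ge0,\qquad 0\le\theta_i\ \perp\ G_{i2}\ge0,\qquad i=1,\dots,\alpha,$$

where $\perp$ means that corresponding components have product zero. A *facet index* $f$ selects one member of each scalar complementary pair. The system $E2_f$ requires the selected members to be zero and the others to be non-negative. The *facet* $\Gamma_f$ is the set of $z$ satisfying $E2_f$, $x_1\ge0$, and $G_{i1}(x_1)\ge0$ for all $i$. □

All of these conditions are affine. Writing each equation as two inequalities gives

$$\Gamma_f=\{z\mid g_j(z)\ge0,\ j=1,\dots,m\},\qquad g_j\text{ affine}.\tag{1}$$

Every point of $\Gamma_f$ has $x_1\in\Lambda$. Put $D_i=\pi_i(\Gamma_f)$.

**Definition 2:** Given the rivals' decisions $p$, agent $i$ solves

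$$\operatorname{Max}_z\ U_i(z)\quad\text{s.t.}\quad \pi_i(z)=p,\quad x_{i1}\ge0,\quad G_{i1}(x_1)\ge0,\quad E2_f.\tag*{$P_{fi}(p)$}$$

A *facet equilibrium solution* (FES) is a point $z\in\Gamma_f$ that solves $P_{fi}(\pi_i(z))$ for every $i$. □

### 1.3 Assumptions

**Assumption 3:** *Two points of $\Gamma_f$ with the same $x_1$ are equal.* □

**Assumption 4:** *$\Lambda$ is bounded.* □

**Assumption 5:** *For every $i$ and $p\in D_i$, problem $P_{fi}(p)$ has an optimal solution, and the optimal $x_{i1}$ is unique.* □

**Assumption 6:** *For every $i$ and $p\in D_i$, the optimal solutions of $P_{fi}(p)$ lie in $\Gamma_f$.* □

Assumptions 3, 4, and 5 follow from MH Assumptions 17, 20, and 23, respectively. MH use Assumption 6 without listing it, in the proof of their Theorem 24. It holds automatically if each period-one constraint either involves only its owner's decision or is imposed on all agents.

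The printed statement of MH Theorem 18 names only two assumptions: that the period-two KKT conditions are necessary and sufficient, and that they have a unique solution. The others enter during its proof. Read without them, the statement is false, as Section 3.2 shows. Theorem 7 is thus the MH theorem under hypotheses used in its original proof, with the Slater condition removed.

## 2 EXISTENCE OF AN EQUILIBRIUM ON A FACET

**Theorem 7:** *A nonempty facet $\Gamma_f$ for which Assumptions 3–6 hold contains a facet equilibrium solution.* □

The proof has three steps:

1. The facet is compact.
2. Each agent's best response is continuous.
3. One round of best responses has a fixed point, which gives an FES.

The hypotheses of Theorem 7 are in force throughout this section.

### 2.1 Compactness of the Facet

**Lemma 8:** *$\Gamma_f$ is compact and convex.*

**Proof:** By (1) it is closed and convex. An unbounded closed convex set in Euclidean space contains a half-line (Rockafellar, 1970, Theorem 8.4). Along a half-line in $\Gamma_f$, the component $x_1$ would be affine and, by Assumption 4, bounded. It would therefore be constant, contrary to Assumption 3. □

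### 2.2 Continuity of the Responses

For $p\in D_i$, Assumptions 3, 5, and 6 show that $P_{fi}(p)$ has exactly one solution $R_i(p)$, and that it lies in the slice

$$S_i(p)=\{z\in\Gamma_f\mid \pi_i(z)=p\}.$$

Every point of this slice is feasible for $P_{fi}(p)$, so $R_i(p)$ is the only maximizer of $U_i$ on $S_i(p)$.

**Lemma 9:** *$R_i:D_i\to\Gamma_f$ is continuous.*

**Proof:** Let $p^n\to p$ in $D_i$, and put $z^n=R_i(p^n)$ and $y=R_i(p)$. By Lemma 8, it suffices to show that every convergent subsequence of $z^n$ has limit $y$. Pass to such a subsequence, with limit $z\in S_i(p)$.

Fix $\lambda\in(0,1)$ and set $w^n=z^n+\lambda(y-z)$. Then $\pi_i(w^n)=p^n$. Since $g_j$ is affine and $g_j(y)\ge0$,

$$g_j(w^n)\ \ge\ g_j(z^n)-\lambda g_j(z).\tag{2}$$

If $g_j(z)=0$, the right side is non-negative. Otherwise it tends to $(1-\lambda)g_j(z)>0$. There are finitely many $j$, so for large $n$ we have $w^n\in S_i(p^n)$, and hence $U_i(w^n)\le U_i(z^n)$. Letting $n\to\infty$ and then $\lambda\to1$ gives $U_i(y)\le U_i(z)$. As $y$ is the only maximizer on $S_i(p)$, it follows that $z=y$. □

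### 2.3 The Fixed Point

Brouwer's theorem (Brouwer, 1911) states that a continuous mapping of a nonempty compact convex subset of Euclidean space into itself has a fixed point.

**Proof of Theorem 7:** Given $p\in D_1$, let the agents respond in turn:

$$z^{(1)}=R_1(p),\qquad z^{(i)}=R_i\big(\pi_i(z^{(i-1)})\big)\quad(2\le i\le\alpha),\qquad T(p)=\pi_1(z^{(\alpha)}).$$

The set $D_1$ is a linear image of $\Gamma_f$, so it is nonempty, compact, and convex. By Lemma 9, $T:D_1\to D_1$ is continuous. Choose $p$ with $T(p)=p$.

Along $z^{(1)},\dots,z^{(\alpha)}$, the decision $x_{11}$ never changes. For $i\ge2$, the decision $x_{i1}$ can change only at step $i$. Its first and last values agree because $T(p)=p$, so it does not change either. By Assumption 3, all the $z^{(i)}$ are the same point. This point solves every agent's problem and is therefore an FES. □

For two agents with scalar decisions, $D_1$ is an interval $[a,b]$ with $T(a)\ge a$ and $T(b)\le b$. The intermediate value theorem then supplies the fixed point.

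## 3 DISCUSSION OF THE ASSUMPTIONS

The examples in this section have two agents, $i$ and $k$, with scalar decisions. They play no part in the proof.

### 3.1 Numerical Example

Dropping the Slater condition matters already for the numerical example in MH. Its subgame perfect equilibrium lies on the facet $\Gamma_{1122}$, which is given by $\theta=0$, non-negative decisions, and

$$14x_{i2}+2x_{k2}+10x_{i1}=1000,\qquad x_{i1}+x_{i2}\le97,$$
$$5x_{k2}+2x_{i2}+x_{k1}=100,\qquad x_{k1}+x_{k2}\le52.$$

This facet contains $(x_{i1},x_{k1},x_{i2},x_{k2})=(30,0,50,0)$. Eliminating $x_{i2}$ gives

$$33x_{k2}+7x_{k1}=10x_{i1}-300.$$

At $x_{i1}=30$, the constraints $x_{k1}\ge0$ and $x_{k2}\ge0$ thus bind at every feasible point of agent $k$'s problem. The Slater condition fails there.

Assumption 3 holds because the two equations determine $x_2$. Assumption 4 follows from the resource limits, and Assumption 6 holds because non-negativity is the only period-one constraint. MH report that the example satisfies their Assumption 23, which is Assumption 5. Theorem 7 therefore covers this facet.

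### 3.2 Facets Without an Equilibrium

For each agent $l\in\{i,k\}$, take $u_{l2}=-(x_{l2}-1)^2$ and $G_{l2}=2-x_{l2}$. The period-two KKT conditions are necessary and sufficient, and their only solution is $x_{l2}=1$, $\theta_l=0$. Thus both assumptions named in MH Theorem 18 hold, and the nonempty facet is a copy of $\Lambda$. Write $(x,y)=(x_{i1},x_{k1})\ge0$. Each example below violates exactly one of Assumptions 4–6 and has no FES.

**Example 10 (unbounded decisions):** Impose no further constraints, and let $u_{i1}=-(x-y-1)^2$ and $u_{k1}=-(y-x-1)^2$. An FES would satisfy both $x=y+1$ and $y=x+1$. □

**Example 11 (nonunique responses):** Let $G_{i1}=1-x$, $G_{k1}=1-y$, and $u_{k1}=-u_{i1}=(x-y)^2$. Agent $i$ is at an optimum only if $x=y$, and agent $k$ only if $x\ne y$. □

**Example 12 (responses that leave the facet):** Let $u_{i1}=-(x-2)^2$, $u_{k1}=-(y-2)^2$, and

$$G_{i1}=(2-x,\ 1+x-2y),\qquad G_{k1}=(2-y,\ 1+y-2x).$$

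The set $\Lambda$ contains the origin. On $\Lambda$ we have $4x\le2+2y\le3+x$, so $x\le1$, and by symmetry $y\le1$. For every $y\in[0,1]$, however, agent $i$ has the unique response $x=2$, and likewise for agent $k$. No point of the facet is an FES. □

## 4 SUMMARY AND CONCLUSIONS

Under Assumptions 3–6, a nonempty facet of the two-period problem contains an equilibrium, for any finite number of agents with vector decisions. Inequality (2) does the work previously assigned to a constraint qualification, optimal value functions, and a sensitivity theorem. Because the agents respond one at a time, each step stays in the facet without damping.

Beyond the four assumptions, the proof uses only that $\Gamma_f$ is a polyhedron and that each $U_i$ is continuous. It therefore applies unchanged when the period-one utilities are arbitrary continuous functions.
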